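# Weak laws for the equilibrium distribution of a countable Markov model under the IDM

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 The estimate and its error · 3 A bound on the distance · 4 From the sums to their terms · 5 Bounding the terms · 6 Building traps · 7 Equal strengths · 8 Taking stock

## 1 Introduction

Quaeghebeur [1] estimates the transition matrix $\Theta$ of a finite regular Markov model (MM) from one observed sequence. Each state $i$ gets its own imprecise Dirichlet model (IDM) [2], with strength $h_i>0$. The estimate is a set of transition matrices, and he proves that it is consistent.

One attraction of the IDM is that the possible outcomes need not be listed in advance. So let the MM have countably infinitely many states, and fit the model to the states seen so far. Each fixed row is still estimated consistently. We ask whether the estimate also learns the long-run behaviour: *do the equilibrium distributions of its matrices converge uniformly to the true equilibrium distribution $\rho$?* The difficulty is that new states keep appearing, and the prior can turn them into traps.

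In this report we give two answers, both about convergence in probability.

- Convergence holds for every irreducible MM with equilibrium distribution $\rho$ if and only if the strengths are summable and $\rho$ has finite Shannon entropy.
- The customary choice $h_i=h$ therefore has no general guarantee. For MMs whose transition probabilities $\theta_{j|i}$ lie within a constant factor of $\rho_j$, we determine a critical strength, possibly $0$ or $\infty$. Convergence holds below it and fails above it. For independent observations with $\rho_i\propto i^{-1}e^{-\sqrt{\log i}}$, it holds for $h=1$ and fails for $h=2$.

Unsmoothed estimates for countable MMs were studied by Derman [3] and by Athreya and Fuh [4]. The closest work is that of Bouzebda and Trevezas [5]. Assuming that the return time has a finite second moment, they estimate the derivative of an equilibrium mean when one row is mixed with a fixed, finitely supported row. Here all rows are perturbed at once, in the worst way given the data, and the first answer needs no assumption on mixing or on higher moments.

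Our identity (6) is a version of the loop-deletion identities in [5, Section 3 and Lemma 6.1], and we claim no novelty for it. Comparing the fitted chain with conditional expectations given the counts goes back at least to [6]. Section 3 uses the Poisson equation as in classical perturbation theory [7].

### 1.1 Notation

We keep the notation of [1] where possible. The state space is countably infinite, $\Theta$ is irreducible with equilibrium distribution $\rho$, and the initial state $x_0=u$ is fixed. We also use

- the matrix $N$ of transition counts $n_{ij}$, with row sums $n_{i+}$ and total $n$;
- the matrix $\hat\Theta$ of relative frequencies $n_{ij}/n_{i+}$;
- the counts $N(\omega)$ of a path $\omega$, and its weight $\Theta^\omega$, the product of its transition probabilities;
- the *cycles*, which are the i.i.d. parts of the sequence between successive visits to $u$;
- the counts $N_m$ of the first $m$ cycles;
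- the probability $\alpha_z$ that a cycle visits $z$;
- the total strength $H=\sum_i h_i$ and the total variation distance $d$.

Logarithms are natural, and "w.h.p." means with probability tending to one.

## 2 The estimate and its error

On $V_n=\{x_0,\dots,x_n\}$, the estimate consists of the matrices $T^{(n)}$ with elements

$$t^{(n)}_{j|i}=\frac{h_it^{(0)}_{j|i}+n_{ij}}{h_i+n_{i+}},$$

where each $t^{(0)}_{\cdot|i}$ ranges over the interior of the unit simplex on $V_n$. Each such matrix has a unique equilibrium distribution $\pi$, which we extend by zero. Let $D_n$ be the supremum of $d(\pi,\rho)$ over the estimate. The *weak law* is the statement

$$\forall\varepsilon>0:\ \lim_{n\to\infty}P(D_n>\varepsilon)=0. \tag{1}$$

It says that the lower and upper equilibrium probabilities of all events converge uniformly to the true ones.

A row without observations can be made almost absorbing. This is why unseen states are left out. It also gives $D_n\ge1-\rho_{x_n}$ whenever $x_n$ is new, so almost sure convergence over all $n$ is impossible.

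### 2.1 The results

**Theorem 1.** *Fix a positive distribution $\rho$ on a countably infinite set, an initial state $u$ and strengths $h_i>0$. The following are equivalent.*

*(a) $\sum_i h_i<\infty$ and $\sum_i\rho_i\log(1/\rho_i)<\infty$.*

*(b) The weak law holds for every irreducible $\Theta$ with equilibrium distribution $\rho$.*

*(c) For every such $\Theta$, almost surely $D_n\to0$ along the times of return to $u$.*

*If (a) fails, there is a reversible aperiodic such $\Theta$ for which $D_n\to1$ in probability along a subsequence.*

For equal strengths, the relevant feature of $\rho$ is

$$\kappa=\liminf_{x\downarrow0}\frac{\big[\log\sum_{i:\rho_i\le x}\rho_i\big]^2}{\log(1/x)}\in[0,\infty].$$

**Theorem 2.** *Let $h_i=h>0$ for all $i$, and suppose that $\rho_j/C\le\theta_{j|i}\le C\rho_j$ for some $C$ and all $i,j$. If $\log(1+h)<\kappa$, the weak law holds. If $\log(1+h)>\kappa$, then $D_n\to1$ in probability along a subsequence.*

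### 2.2 The unfinished cycle

Consider the part of $x_0\cdots x_n$ from the last visit to $u$ onwards. It equals a given path $\omega$ with probability at most $\Theta^\omega$. Summed over all paths from $u$ that do not return, these weights give the mean return time $1/\rho_u$. Hence

$$\text{for each }\varepsilon>0\text{, one finite set of paths contains the unfinished cycle with probability}\ge1-\varepsilon\text{, for all }n. \tag{2}$$

In particular, w.h.p. $x_n$ occurs in a completed cycle, so that $\hat\Theta$ is irreducible on $V_n$. On that event $\pi$ is continuous in $t^{(0)}$ on the closed simplices, and we may use their vertices to bound $D_n$ from below.

## 3 A bound on the distance

This section is deterministic. Let $H<\infty$, and let $N$ be the counts of a path from $u$ to $u$ with set of states $V$. Then $\hat\rho_i=n_{i+}/n$ is the equilibrium distribution of $\hat\Theta$.

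For $z\in V\setminus\{u\}$, start the chain $\hat\Theta$ at $z$. Let $\hat g_z=\hat g_z(N)$ be its expected number of visits to $z$ before it reaches $u$, including time zero. Put $r_z=\hat g_z/n_{z+}$. Both quantities are set to zero for $z\notin V$. Define

$$K=\sum_{z\ne u}\hat g_z,\qquad R=\sum_{z\ne u}h_zr_z.$$

Let $A$ be any nonnegative matrix on $V$ with row sums $a_{i+}\le h_i$. Let $\pi$ be the equilibrium distribution of the row-normalized matrix $N+A$. We show that

$$d(\pi,\hat\rho)\le2R+\frac{2H(K+1)}{n}. \tag{3}$$

Put $w_i=\pi_i/(n_{i+}+a_{i+})$ and $\eta=\sum_iw_ia_{i+}$. For a function $f$ on $V$, write $\bar f=f-\sum_i\hat\rho_if_i$. Let $v_i$ be the expected sum of $\bar f$ along the chain $\hat\Theta$ from $i$, strictly before it reaches $u$, so that $v_u=0$.

Then $v-\hat\Theta v=\bar f$ outside $u$. This also holds at $u$, because both sides have $\hat\rho$-mean zero. From any initial state, the expected number of visits to $z$ before reaching $u$ lies in $[0,\hat g_z]$. Hence $|v_i-v_j|\le\sum_{z\ne u}\hat g_z|\bar f_z|$.

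Stationarity of $\pi$ gives $\sum_{i,j}w_i(n_{ij}+a_{ij})(v_i-v_j)=0$, and therefore

$$\Big|\sum_iw_in_{i+}\bar f_i\Big|\le\eta\sum_{z\ne u}\hat g_z|\bar f_z|.$$

Taking indicator functions for $f$ gives $d(\pi,\hat\rho)\le\eta(K+1)$. Taking $f_i=a_{i+}/n_{i+}$, whose $\hat\rho$-mean is at most $H/n$, gives

$$\eta\le\frac Hn+\eta\Big[R+\frac{HK}n\Big].$$

If the bracket is at most $1/2$, then $\eta\le2H/n$ and (3) follows. Otherwise the right-hand side of (3) exceeds one.

## 4 From the sums to their terms

### 4.1 What has to be proved

Assume condition (a). We shall prove that, almost surely,

$$\lim_{m\to\infty}K(N_m)/m=0, \tag{4}$$

$$\lim_{m\to\infty}R(N_m)=0. \tag{5}$$

The ergodic theorem gives $d(\hat\rho,\rho)\to0$ almost surely, and $m$ cycles contain at least $m$ transitions. So (3), (4) and (5) imply (c).

They also imply (b). By (2), we may suppose that the unfinished cycle belongs to a fixed finite set of paths. Eventually all states of these paths occur in completed cycles. Apply (3) to the completed cycles, with the counts of the unfinished one added to $A$. This increases finitely many strengths by a fixed amount, which preserves (a).

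### 4.2 The summation implication

Let $\mathcal G_m$ be generated by $N_m$ and the cycles after the $m$th. These $\sigma$-fields decrease. For a function of the first $m$ cycles, conditioning on $\mathcal G_m$ is the same as conditioning on $N_m$.

Suppose that nonnegative variables $Y_{z,m}$ and $Z_z$ satisfy the following:

1. $Y_{z,m}\to0$ almost surely for each $z$.
2. Almost surely, for all but finitely many $z$, we have $Y_{z,m}\le E(Z_z\mid\mathcal G_m)$ for all $m$.
3. $\sum_zE(Z_z)<\infty$.

Then $\sum_zY_{z,m}\to0$ almost surely. Indeed, for each finite set $F$, reverse martingale convergence bounds the upper limit by $E(\sum_{z\notin F}Z_z\mid\bigcap_m\mathcal G_m)$. The mean of this bound can be made arbitrarily small.

The terms of (4) and (5) satisfy condition 1. To see this, fix a self-avoiding path $\omega$ from $z$ to $u$ with $\Theta^\omega>0$. For large $m$ we have $1/\hat g_z\ge\hat\Theta^\omega\to\Theta^\omega$. So $\hat g_z(N_m)$ stays bounded, while $n_{z+}\to\infty$. It remains to find the variables $Z_z$.

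## 5 Bounding the terms

### 5.1 Adding a loop

Fix $z\ne u$. A *loop* is a path from $z$ to $z$ that avoids $u$, where length zero is allowed. Let $g_z$ be the total weight of all loops. It is the counterpart of $\hat g_z$ for $\Theta$, so $\alpha_zg_z=\rho_z/\rho_u$.

Let $\gamma$ be a random loop with law $\Theta^\gamma/g_z$, independent of the observations. It is distributed as the chain started at $z$ and cut at its last visit to $z$ before reaching $u$. Let $\sigma$ be the index of the first cycle that shares a state with $\gamma$. For $l\le m$ and $f\ge0$ we claim that

$$E\big(\hat g_z(N_l)f(N_m)\big)=g_z\,E\big(f(N_m+N(\gamma));\ \sigma\le l\big). \tag{6}$$

Let $N$ be the counts of a path from $u$ to $u$ through $z$, and give its transitions distinct labels. Put $\Lambda=\operatorname{diag}(n_{i+})-N$ on its states, and let superscripts denote deleted rows and columns. By the BEST and matrix-tree theorems [8, Section 5.6], the number of paths from $u$ to $u$ that use every label once is

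$$\det\Lambda^u\ n_{u+}!\prod_{i\ne u}(n_{i+}-1)!. \tag{7}$$

Call a path a *piece* if its endpoints are in $\{u,z\}$ and its inner states are not. Apply (7) after merging $u$ and $z$, and divide by the $(n_{u+}+n_{z+})!$ orders of the pieces. This shows that the labels can be partitioned into pieces in $\det\Lambda^{u,z}\prod_{i\ne u,z}(n_{i+}-1)!$ ways.

Given a partition, order the pieces leaving $u$ and order those leaving $z$. Start at $u$ and always follow the next unused piece. Arrivals and departures balance, so this path $\omega$ stops at $u$, having used all pieces that start or end there. The remaining pieces, in their order, form a loop $\gamma$. The construction is invertible. Hence the number of pairs $(\omega,\gamma)$ that together use every label once is

$$\det\Lambda^{u,z}\ n_{u+}!\,n_{z+}!\prod_{i\ne u,z}(n_{i+}-1)!.$$

Its ratio to (7) is $n_{z+}\det\Lambda^{u,z}/\det\Lambda^u$, which equals $\hat g_z(N)$ by Cramer's rule. Forgetting the labels divides both counts by $\prod n_{ij}!$.

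Now $N(\omega)+N(\gamma)$ is the count matrix of a path from $u$ to $u$ through $z$ exactly when $\omega$ and $\gamma$ share a state. Multiply the counting identity by $f(N)\prod\theta_{j|i}^{n_{ij}}$ and sum over all $N$ with $n_{u+}=l$. This gives (6) for $m=l$. Averaging $f$ over the independent counts $N_m-N_l$ gives the general case.

### 5.2 How far the loop reaches

Let $\phi(y)$ be the probability of reaching $z$ before $u$ from $y$, with $\phi(z)=1$. Let $\Phi$ be the minimum of $\phi$ along $\gamma$. The strong Markov property gives two facts.

First, given $\gamma$, a cycle that meets $\gamma$ visits $z$ with conditional probability at least $\Phi$. Second,

$$P(\Phi\le s)\le s\qquad(0<s<1), \tag{8}$$

because on this event the chain generating $\gamma$ enters $\{\phi\le s\}$ and then reaches $z$ before $u$.

### 5.3 Investigating (4)

By the first fact, $P(\sigma\le m\mid\gamma)\le m\alpha_z/\Phi$. Using (6) with $f=1$, and then (8), we get

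$$\frac{E(\hat g_z(N_m))}{m}\le\frac{g_z}{m}\int_0^1\min\Big\{1,\frac{m\alpha_z}s\Big\}\,ds\le\frac{\rho_z}{\rho_u}\Big[1+\log^+\frac1{m\alpha_z}\Big]. \tag{9}$$

Next, condition on $\gamma$ and on the unordered collection of the first $m$ cycles. If $\sigma\le m$, exchangeability gives $\sigma\le l$ with probability at least $l/m$. Comparing (6) for $l$ and for $m$, with arbitrary $f$, yields

$$\frac{\hat g_z(N_m)}m\le E\Big(\frac{\hat g_z(N_l)}l\,\Big|\,\mathcal G_m\Big)\qquad(l\le m). \tag{10}$$

We give each state its own starting index:

$$m_z=\lceil\rho_z/\alpha_z\rceil,\qquad Z_z=\hat g_z(N_{m_z})/m_z.$$

State $z$ occurs in the first $m_z-1$ cycles with probability at most $\rho_z$. By the Borel–Cantelli lemma, this happens for only finitely many $z$. For every other state, $\hat g_z(N_m)=0$ when $m<m_z$, and (10) applies when $m\ge m_z$. This is condition 2.

Since $m_z\alpha_z\ge\rho_z$, inequality (9) gives

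$$\sum_{z\ne u}E(Z_z)\le\frac1{\rho_u}\sum_z\rho_z\Big[1+\log\frac1{\rho_z}\Big].$$

Finite entropy is thus what we need for condition 3, and (4) follows.

### 5.4 Investigating (5)

We construct $Z_z$ such that

$$r_z(N_m)\le E(Z_z\mid\mathcal G_m)\ \text{ for all }m,\qquad E(Z_z)\le2. \tag{11}$$

Since $H<\infty$, the summation implication applied to $h_zr_z(N_m)$ and $h_zZ_z$ then proves (5).

Let $b_l$ be the number of departures from $z$ in $N_l+N(\gamma)$. It is nondecreasing in $l$, and positive for $l\ge\sigma$. By (6), the measure

$$f\mapsto g_zE\big(f(N_l+N(\gamma))/b_l;\ \sigma=l\big)$$

has a density $\Delta_l$ with respect to the law of $N_l$. Using (6) again,

$$E\big(r_z(N_m)f(N_m)\big)=g_zE\Big(\frac{f(N_m+N(\gamma))}{b_m};\ \sigma\le m\Big)\le\sum_{l\le m}E\big(\Delta_l(N_l)f(N_m)\big).$$

So $Z_z=\sum_{l\ge1}\Delta_l(N_l)$ satisfies the first part of (11), and $E(Z_z)=g_zE(1/b_\sigma)$.

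To bound this mean, let $q$ be the number of departures from $z$ in $\gamma$. Let $p=1-1/g_z$ be the total weight of the loops with one such departure. There are two cases.

*Cycle $\sigma$ visits $z$.* Then $b_\sigma=J+q$, where $J$ is the number of visits to $z$ in the first cycle that visits it. The variables $J$ and $q+1$ are independent and geometric with mean $g_z$. This case contributes at most

$$g_z\sum_{j\ge1}\frac1j\cdot j(1-p)^2p^{j-1}=1.$$

*Cycle $\sigma$ misses $z$.* Then $b_\sigma=q\ge1$. Given $\gamma$, this case has probability at most $1-\Phi$. For $0<s<1$, let $p_s$ be the weight of the loops that have one departure from $z$ and stay in $\{\phi>s\}$. Then $P(\Phi>s)=(1-p)/(1-p_s)$. By (8),

$$g_zE(1/q;\ \Phi\le s)=\sum_{j\ge1}\frac{p^j-p_s^j}{j}=-\log P(\Phi>s)\le-\log(1-s).$$

Integrating over $s\in(0,1)$ shows that this case also contributes at most one.

This proves (11). Hence (a) implies (b) and (c).

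## 6 Building traps

To show that $D_n\to1$ in probability along a subsequence, it suffices to show that along it

$$\inf\pi_u\to0\quad\text{in probability}, \tag{12}$$

where the infimum is over the estimate. Indeed, fix $i$ and a path $\omega$ from $i$ to $u$ with $\Theta^\omega>0$. Eventually every $T^{(n)}$ gives it weight at least $\Theta^\omega/2$, so $\pi_i\le2\pi_u/\Theta^\omega$. When $\pi_u$ tends to zero, so does the mass of every finite set.

Our counterexamples are walks on trees rooted at $u$. Put $\mu_i=\rho_i/\rho_u$, and give the edges symmetric conductances $c_{ij}>0$ with $\sum_jc_{ij}\le\mu_i/2$. Set $\theta_{j|i}=c_{ij}/\mu_i$ for neighbours $i,j$, and put the remaining mass on the diagonal. This MM is irreducible, aperiodic and reversible, with equilibrium distribution $\rho$.

Let $\Omega_i$ be the sum of the reciprocal conductances between $u$ and $i$. We use these standard network formulas [9, Chapter 2]:

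- A cycle makes on average $c_{ij}$ transitions $ij$.
- We have $\alpha_i=1/\Omega_i$ and $g_i=\mu_i\Omega_i$.
- From a state $i$ between $u$ and $z$, the chain reaches $z$ before $u$ with probability $\Omega_i/\Omega_z$.

Enumerate the states and build the tree in stages $k=1,2,\dots$. Stage $k$ adds new branches at $u$, made of finitely many unused states, with total conductance at $u$ at most $2^{-k-1}$. It also fixes a time $n=n_k>n_{k-1}$, large enough for all constraints on the conductances to hold.

In this section "w.h.p." refers to $k\to\infty$. By the ergodic theorem, w.h.p. the first $\lfloor\rho_un/2\rfloor$ cycles are completed by time $n$. We call these the *early* cycles.

### 6.1 Infinite entropy

At stage $k$, let $L_z$ be the least integer $L\ge2$ with $L2^L\mu_z\ge k$. For all but finitely many $z$, minimality gives $2^{-L_z}>(L_z-1)\mu_z/(2k)$. Also $4^{L_z}\ge1/\mu_z$. Infinite entropy therefore implies $\sum_z2^{-L_z}=\infty$.

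Choose a finite set $B$ of unused states with $\sum_{z\in B}2^{-L_z}\ge k$. Join each $z\in B$ to $u$ by its own path of $L_z$ edges. Take the first unused states as inner states, so that every state is eventually used. Give the $j$th edge from $u$ the conductance $c_j=2^{-j}/n$.

A cycle reaches $B$ with probability $\sum_{z\in B}\alpha_z\ge k/(2n)$. So w.h.p. the first cycle to do so is early. Condition on its index and on the state $z\in B$ that it reaches. Write the path to $z$ as $u=y_0,\dots,y_L=z$.

In this cycle, the expected number of outward crossings of edge $j$ before the first visit to $z$ is at most $c_j\Omega_{y_j}\le2$. After that visit it is $c_j\Omega_{y_{j-1}}\le1$.

Each other cycle is either unconditioned or conditioned on missing $B$, an event of probability at least $1/2$. So it makes on average at most $2\sum_jc_j\le2/n$ outward crossings on this path. The expected total over the first $n$ cycles is at most $3L+2$.

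The first stay at $z$ is geometric with mean $n\mu_z2^L$. It follows that w.h.p.

$$\sum_{j=1}^Ln_{y_{j-1}y_j}\le k^{1/4}L,\qquad n_{z+}\ge k^{-1/4}n\mu_z2^L.$$

By (2), w.h.p. the unfinished cycle avoids this branch. The counts on the branch are then symmetric, and serve as conductances for $\hat\Theta$. By the Cauchy–Schwarz inequality,

$$\hat g_z=n_{z+}\sum_{j=1}^L\frac1{n_{y_{j-1}y_j}}\ge k^{-1/2}n\mu_zL2^L\ge\sqrt k\,n.$$

Concentrate $t^{(0)}_{\cdot|u}$ on $z$, and every other $t^{(0)}_{\cdot|i}$ on $i$. The latter choices only lengthen holding times. The mean return time to $u$ under $T^{(n)}$ then satisfies

$$\frac1{\pi_u}\ge\frac{h_u}{n+h_u}\sqrt k\,n\to\infty,$$

which proves (12).

### 6.2 Infinite total strength

At stage $k$, let $z$ be the first unused state. Choose a finite set $F$ of other unused states with $\sum_{i\in F}h_i\ge k^5/\mu_z$, and join each of them directly to $u$ with a small conductance.

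Take $n$ so large that, with probability at least $1-1/k$, the early cycles enter every $i\in F$ at least $h_i$ times. Join $z$ to $u$ with conductance $k/n$. Then w.h.p. an early cycle visits $z$, and

$$n_{zu}\le k^2,\qquad n_{z+}\ge\mu_zn/k^2.$$

Concentrate every prior row on $z$, and put $w_i=\pi_i/(n_{i+}+h_i)$. Balance at $i\in F$ reads $w_i(n_{iu}+h_i)=w_un_{ui}$. Both $n_{iu}$ and $h_i$ are at most $n_{ui}$, so $w_i\ge w_u/2$. Balance at $z$ gives $w_zn_{zu}\ge\sum_{i\in F}w_ih_i$. Hence

$$\frac{\pi_z}{\pi_u}\ge\frac{n_{z+}}{n_{zu}}\cdot\frac{k^5}{2\mu_z(n+h_u)}\ge\frac{kn}{2(n+h_u)}\to\infty,$$

which proves (12) again.

In both constructions (b) fails. By aperiodicity $P(x_{n_k}=u)\to\rho_u>0$, so (c) fails too. This completes the proof of Theorem 1.

## 7 Equal strengths

We turn to Theorem 2. Put $\beta=\sqrt{\log(1+h)}$, and choose $c$ strictly between $\beta$ and $\sqrt\kappa$. In this section,

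$$p=e^{-c\sqrt{\log n}},\qquad k=\big\lceil\sqrt{\log n}/\beta\big\rceil.$$

Then

$$np^k=n^{1-c/\beta+o(1)},\qquad p(1+h)^k=e^{(\beta-c)\sqrt{\log n}+O(1)}. \tag{13}$$

The first quantity decides whether the data contain a run of $k$ rare states. The second decides whether the prior can make such a run into a trap.

### 7.1 Below the critical strength

Here $\beta<c<\sqrt\kappa$. Choose $\delta\in(0,1)$ with $c^2<(1-\delta)\kappa$, and let $U=\{i:\rho_i\le n^{\delta-1}\}$. For large $n$ we have $u\notin U$ and

$$C(1+\log n)\rho(U)\le p.$$

In particular $x_n\notin U$ w.h.p.

As in [10], generate the successive transitions from each state $i$ by an i.i.d. sequence $s_i(1),s_i(2),\dots$, independently for different states. Then

$$\hat\theta_{j|i}\le\sum_{l=1}^n\frac{\mathbf 1\{s_i(l)=j\}}l. \tag{14}$$

These upper bounds are independent for different $i$, and have mean at most $C(1+\log n)\rho_j$.

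We first show that $\hat\Theta$ leaves $U$ quickly. Let $S_1$ be the total $\hat\Theta$-weight of the self-avoiding paths $y_0\cdots y_k$ in $U\cap V_n$. Expand the product of the bounds (14) along such a path. Each term prescribes $k$ entries of the sequences $s_i$, none of them equal to $y_0$. Given these entries, $y_0$ is seen with probability at most $nC\rho_{y_0}$. Summing over the paths gives $E(S_1)\le np^{k+1}$, which tends to zero by (13).

Let $S_2$ be the total $\hat\Theta$-weight of the closed paths of positive length in $U\cap V_n$ that repeat only their starting state. By (14), $E(S_2)\le\sum_{l\ge1}p^l\to0$.

A walk that stays in $U$ for $k$ steps either avoids itself, or begins with a self-avoiding path followed by such a closed path. The self-avoiding paths between two given states have total weight at most one. So from any seen state of $U$, the chain $\hat\Theta$ stays in $U$ for $k$ steps with probability at most $S_1+S_2$. This is at most $1/2$ w.h.p.

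On these rows, $T^{(n)}\ge\hat\Theta/(1+h)$ entrywise. Therefore, w.h.p. and for every prior, the mean exit time of $T^{(n)}$ from $U$ is at most $2k(1+h)^k$.

Next we treat the states outside $U$, of which there are at most $n$. For each of them, $n_{i+}$ stochastically dominates a binomial variable with parameters $n-1$ and $\rho_i/C$. So w.h.p. all these counts exceed $n^{\delta/2}$.

Fix a finite set $F$. Apply Hoeffding's inequality to the sequences $s_i$, with a union bound over $i\notin U$ and over sample sizes between $n^{\delta/2}$ and $n$. The prior changes any probability in these rows by at most $hn^{-\delta/2}$. We find that w.h.p., for every prior and every $i\notin U$,

$$\sum_{j\in U}t^{(n)}_{j|i}\le p+n^{-\delta/8}\le2p,\qquad\sum_{j\notin F}t^{(n)}_{j|i}\le C\rho(F^c)+n^{-\delta/8}.$$

The equilibrium mass of $U$ is at most the flow into it times the largest mean exit time. By (13),

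$$\pi(U)\le4pk(1+h)^k\to0.$$

Stationarity now gives $\pi(F^c)\le C\rho(F^c)+o(1)$.

Finally, $\theta_{j|i}\ge\rho_j/C$ implies that $\Theta$ contracts $d$ by the factor $1-1/C$. Hence

$$d(\pi,\rho)\le C\,d(\pi T^{(n)},\pi\Theta)\le C\Big[\pi(F^c)+\max_{i\in F}d\big(t^{(n)}_{\cdot|i},\theta_{\cdot|i}\big)\Big].$$

The maximum tends to zero almost surely, uniformly over the priors. Since $\rho(F^c)$ can be made arbitrarily small, (1) follows.

### 7.2 Above the critical strength

Here $\sqrt\kappa<c<\beta$. Choose $\delta>0$ with $(1+\delta)\kappa<c^2$, and now let $U=\{i:\rho_i\le n^{-1-\delta}\}$. Take $n=\lfloor x^{-1/(1+\delta)}\rfloor$ along a sequence of $x$ attaining the lower limit that defines $\kappa$. For large $n$ in this subsequence,

$$\big[\rho(U)-n^{-\delta}\big]/C\ge p.$$

Call a time in $\{1,\dots,n-1\}$ *fresh* if its state lies in $U$ and has not been seen before. The seen states of $U$ have mass at most $n^{-\delta}$. So, given the past, each time is fresh with probability at least $p$. A given state of $U$ is visited during the remaining steps with conditional probability at most $Cn^{-\delta}$.

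Two things therefore happen w.h.p.

- *There are $k$ consecutive fresh times whose states $y_1,\dots,y_k$ are seen only once.* A run of $k$ fresh times occurs because $np^k/k\to\infty$. The first such run ends at a stopping time, and one of its states recurs with probability at most $Ckn^{-\delta}$.
- *At least $p\rho_un/4$ transitions lead from $u$ to a state that is seen only once, at a fresh time.* By comparison with a binomial variable, the first $\lfloor\rho_un/2\rfloor$ departures from $u$ produce at least $p\rho_un/3$ fresh times. The expected number of fresh times whose state recurs is at most $Cn^{1-\delta}=o(pn)$.

Concentrate every prior row on $y_1$. From $u$, the chain $T^{(n)}$ moves to a state seen only once and then to $y_1$ with probability at least

$$\frac{p\rho_un}{4(n+h)}\cdot\frac h{1+h}.$$

At each $y_j$ it advances with probability $1/(1+h)$, and otherwise moves to $y_1$. It thus visits $y_1$ on average $(1+h)^k$ times before leaving the run.

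The mean return time $1/\pi_u$ is therefore at least a constant times $p(1+h)^k$, which tends to infinity by (13). This proves (12) and completes the proof of Theorem 2.

## 8 Taking stock

With summable strengths and finite entropy, the IDM learns the equilibrium distribution of every irreducible MM, however slowly it mixes. Neither condition can be dropped.

For the MMs of Theorem 2, a common strength works below $e^\kappa-1$ and fails above it. Power-law distributions have $\kappa=\infty$, so every strength works for them. For $\rho_i\propto i^{-1}e^{-\sqrt{\log i}}$ we have $\log\sum_{j\ge i}\rho_j\sim-\sqrt{\log i}$ and $\log(1/\rho_i)\sim\log i$. Thus $\kappa=1$, and the critical strength $e-1$ lies between the usual choices $1$ and $2$.

The case $\log(1+h)=\kappa$ is not settled here. As in [1], the estimate is the set of posterior mean matrices, and we make no claim about the full posterior distribution of $\rho$.
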